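# A Fourth-Root Law for Neighborhood Size in Distributed Area Coverage over Robot Mesh Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many neighbors a robot needs for area coverage in an arbitrarily crowded team. Each of $n$ robots selects one of at most $m$ disk-shaped fields of view, and the mesh network is configured from poses alone, before the environment is observed. In this setting, Resource-Aware distributed Greedy (RAG) has vanishing worst-case ratio under every network design with bounded neighborhoods. Nevertheless, we show that $O(m^2/\epsilon)$ neighbors per robot secure $(1-\epsilon)/2$ of the optimum in expectation, for every environment and every $n$, in time logarithmic in $n$. If the bandwidth limit applies on average, the ratio rises to $1-1/e-O(\epsilon)$ and the time is independent of $n$. We then characterize the whole trade-off for policies that, like RAG, abandon a preferred action only when a neighbor's action overlaps it. With $k$ neighbors, the best ratio is
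$$\Theta\big(\min\{1,\ m^{-1/3}+(k/m^2)^{1/4}\}\big).$$
If the neighbors must be the nearest robots, or if fields of view may have arbitrary shapes, then no fixed $k$ improves on $\Theta(m^{-1/3})$.

## I. Introduction

Future robot teams will survey disaster sites, roads, and moving targets in large numbers and at close quarters. Their fields of view will overlap, so they must coordinate to avoid collecting the same information. Yet each robot can listen to only a few others.

Xu, Garimella, and Tzoumas [1] address this problem with a two-step pipeline. The robots first configure a mesh network and then select actions with RAG, which relays no information. In their road-detection experiments, each robot listens to its $k$ nearest teammates, and coverage saturates as $k$ grows. They leave the choice of $k$ to simulation.

But the available theory does not say whether any fixed $k$ is enough. The bound in [1] subtracts from the optimum each robot's overlap with its non-neighbors, called *centralization of information* (coin). In a crowd, this penalty can exceed the optimum. For general submodular objectives, sequential greedy with $k$ neighbors per robot cannot guarantee more than $(k+1)/n$ [4].

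We therefore ask: *what can $k$ neighbors, chosen before the environment is seen, guarantee however many robots crowd the area?*

**Contributions.** We answer the question for the circular fields of view of [1, Example 1]. The answer depends on the number $m$ of actions per robot, and not on the team size.

- *Approximation performance:* $44m^2/\epsilon$ neighbors suffice for the ratio $(1-\epsilon)/2$. An average of $22m^2/\epsilon$ suffices for $(1-\epsilon)^2(1-1/e)$ (Theorem 1). Neither bound has a curvature or coin term.
- *Bandwidth trade-off:* Within a class of policies that contains RAG, the optimal ratio is $\Theta(m^{-1/3})$ up to $k=m^{2/3}$. It then grows as $k^{1/4}$ and becomes constant at $k=m^2$ (Theorem 2).
- *Time complexity:* For fixed $m$ and $\epsilon$, the two algorithms of Theorem 1 take $O(\log n)$ and $O(1)$ rounds, against RAG's $O(n)$ (Theorem 3).

**Organization of the Remaining Paper.** Section II reviews related work, and Section III states the problem. Section IV gives the algorithms. Sections V and VI analyze their approximation ratios and decision times. The longer proofs are in the appendices.

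## II. Related Work

*a) Submodular optimization with limited information:* Sequential Greedy (SG) attains $1/2$ when each robot knows all earlier actions [2]. With partial access, its worst case is governed by parameters such as the independence number of the information graph [3], [4]. Corah and Michael [5] and RAG [1] give objective-dependent bounds, which are informative when the ignored overlaps are small. We make no assumption on the size of the overlaps.

*b) Network design:* Xu and Tzoumas [6], [7] learn neighborhoods over repeated rounds of feedback, with guarantees that depend on curvature. Saturation in $k$ is again observed experimentally in [8]. Collins, Hill, and Brown [9] compute minimal networks for resource-allocation games from known resource values. Our networks are fixed before any value is known.

*c) Geometry of coverage:* Delaunay neighbors are classical in gradient-based coverage control [10], where the guarantees concern critical points. Our count of overlapping pairs is the argument of Clarkson and Shor [11]. Similar counts drive centralized algorithms for geometric set cover [12] and maximum coverage [13]. We also use the peeling of Barenboim and Elkin [14], continuous greedy [15], and the idea of running greedy on random shortlists [16].

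*d) Limits of uncoordinated allocation:* Awerbuch, Hajiaghayi, Kleinberg, and Leighton [17] prove polynomial lower bounds for oblivious client-server assignment. Our hard instance shares their idea of hiding a matching in a known graph. It uses grid lines and hyperplanes in the style of Kapralov [18], and it hides a private item among decoys as do Dobzinski, Nisan, and Oren [19]. Our addition is a charging argument that accounts for every link of an arbitrary designed network and matches our algorithm.

## III. Area Coverage over Pose-Based Networks

We use the following notation:

- $\mathcal N=[n]=\{1,\dots,n\}$ is the set of robots;
- $\mathcal V_i$ is robot $i$'s action set, where $1\le|\mathcal V_i|\le m$ and the sets are disjoint;
- $\mathcal N_i\subseteq\mathcal N\setminus\{i\}$ is the set of robots to which $i$ listens.

**Sensor Model.** Each action $a$ has a *footprint* $F_a$, a closed disk in the plane. Radii may differ and disks may coincide. The robots' positions and footprints form the *layout*.

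**Objective Function.** The *map* is a finite Borel measure $\mu$, such as road area. The robots maximize
$$f(\mathcal A)=\mu\Big(\bigcup_{a\in\mathcal A}F_a\Big)$$
over joint actions $\mathcal A=\{a_i\}_{i\in\mathcal N}$, $a_i\in\mathcal V_i$. The maximum is $\mathrm{OPT}$. Robot $i$'s *view* is the restriction of $\mu$ to $\bigcup_{a\in\mathcal V_i}F_a$.

**Network Configuration.** As in the simulator of [1], configuration precedes perception. It may use the whole layout and a shared random seed, but not the map. Its output is available to the robots during coordination. A policy has *bandwidth* $k$ if $|\mathcal N_i|\le k$ for every robot and seed. It has *ratio* $\rho$ on a layout if $\mathbb E f(\mathcal A)\ge\rho\,\mathrm{OPT}$ for every map.

Bandwidth is a constraint only if relaying is excluded, since otherwise a ring with $k=1$ can deliver every view to every robot. We exclude it by limiting what a neighbor's action may be used for.

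**Definition 1 (Yielding Policy).** Given the selected joint action, call $a\in\mathcal V_i$ *contested* if $\mu(F_a\cap F_{a_j})>0$ for some $j\in\mathcal N_i$. A policy is *yielding* if each robot $i$ has a ranking of $\mathcal V_i$, determined by the layout, the seed, and its own view, such that in every outcome

- $a_i$ is contested, or
- every action ranked above $a_i$ is contested.

**Remark 1 (Generality).** With a fixed tie-breaking order, RAG, SG, and the limited-information greedy rule of [3], [4] are yielding. Indeed, rank actions by $f(\{a\})$, which is the marginal gain of $a$ whenever $a$ is uncontested. For $k=0$, every policy in which the robots act on their own views is yielding. The definition places no limit on computation or on how the decision order is chosen.

**Problem 1 (Value of $k$ Neighbors).** Determine $\rho^\star(k,m)$, the supremum of all $\rho$ such that every layout, with any number of robots, admits a yielding policy of bandwidth $k$ and ratio $\rho$.

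## IV. Shallow-Overlap Greedy Algorithms

A point that many actions can cover is likely to be covered by robots acting at random. Coordination is needed only for the other points, and for disks these create few dependencies.

### A. Network Configuration

Fix a threshold $D>0$. The *depth* of a point is the number of actions, over all robots, whose footprints contain it. The *shallow region* $S$ consists of the points of depth at most $D$. Actions $a,b$ of different robots *conflict* if $F_a\cap F_b\cap S\ne\emptyset$. In that case we also say that their robots conflict.

**Proposition 1 (Sparse Schedule).** There are at most $11nmD$ conflicting pairs of actions. Moreover, with $B=44mD$, the robots can be assigned to at most $(B+1)(1+\log_2n)$ time slots so that:

- robots in the same slot do not conflict;
- each robot has at most $B$ conflicting pairs of actions with robots in earlier slots.

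We number the robots in slot order. Ties between actions are always broken by a fixed order.

### B. Coordination with High Bandwidth

Let $\epsilon\in(0,1)$ and $D=m/\epsilon$. Each robot independently becomes a *scout* with probability $\epsilon$. A scout's final action is uniformly random.

**Algorithm 1 (Sequential).**

1. Let $\mathcal N_i$ be the earlier robots that conflict with $i$.
2. In its slot, a non-scout $i$ selects an action maximizing
$$\mu\Big((F_a\cap S)\setminus\bigcup_{j\in\mathcal N_i}F_{a_j}\Big).\tag{1}$$
3. Each robot broadcasts its action in its slot.

**Algorithm 2 (Simultaneous).**

1. Let $\mathcal N_i$ be all robots that conflict with $i$, and let $T=\lceil m/\epsilon^2\rceil$.
2. In each round $t=1,\dots,T$, every robot announces an action maximizing $\int_{F_a\cap S}e^{-h_{t-1}/T}d\mu$. Here $h_t(x)$ counts the announcements up to round $t$ whose footprints contain $x$.
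3. Each non-scout independently selects one of its $T$ announcements uniformly.

On the shallow part of its own footprints, a robot can compute $h_t$ from its own and its neighbors' announcements.

### C. Coordination with Low Bandwidth

For $1\le k\le m^2$, let $s=\lceil(352m^2/k)^{1/4}\rceil$ and $D=m/s$.

**Algorithm 3 (Sampled).** During configuration, process $i=1,\dots,n$ as follows.

1. For $a\in\mathcal V_i$, let $\lambda(a)$ be the number of earlier speakers $j$ whose shortlist $K_j$ contains an action conflicting with $a$.
2. Let $H_i$ be the $\min\{s,|\mathcal V_i|\}$ actions with the largest $\lambda$.
3. Put each action of $\mathcal V_i\setminus H_i$ in the *shortlist* $K_i$ independently with probability $1/s$. If $\sum_{a\in K_i}\lambda(a)>k$, reset $K_i=\emptyset$.
4. Let $\mathcal N_i$ be the earlier speakers whose shortlists contain an action conflicting with an action of $K_i$.
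5. Make $i$ a *speaker* independently with probability $1/s$.

The whole team then runs one of three modes, chosen uniformly and independently:

- *Mode 1:* Each robot independently selects a uniform action from $\mathcal V_i$.
- *Mode 2:* Each robot independently selects a uniform action from $H_i$.
- *Mode 3:* In its slot, each robot maximizes (1) over $K_i$, or takes a fixed action if $K_i=\emptyset$. Speakers broadcast their actions.

Step 3 ensures $|\mathcal N_i|\le k$. Mode 2 handles the few actions that would require too many neighbors.

**Algorithm 4 (Silent).** Let $s=\lceil m^{1/3}\rceil$ and $D=s^2$. With probability $1/2$, the team runs Mode 1. Otherwise, each robot independently selects a uniform action among its $\min\{s,|\mathcal V_i|\}$ actions with the largest $\mu(F_a\cap S)$.

Algorithms 1, 3, and 4 are yielding. A robot that maximizes (1) ranks its eligible actions first, by $\mu(F_a\cap S)$. Any other robot ranks its selected action first.

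## V. Approximation Guarantees: Bandwidth vs. Optimality

### A. Near-Optimality for Every Team Size

**Theorem 1 (Crowd-Independent Bounds).** For every layout and map:

- Algorithm 1 has bandwidth at most $44m^2/\epsilon$ and guarantees
$$\mathbb Ef(\mathcal A)\ge\tfrac{1-\epsilon}{2}\,\mathrm{OPT}.$$
- Algorithm 2 has average neighborhood size at most $22m^2/\epsilon$ and guarantees
$$\mathbb Ef(\mathcal A)\ge(1-\epsilon)^2(1-1/e)\,\mathrm{OPT}.$$

**Remark 2 (Relation to coin).** On the network of Algorithm 2, the objective restricted to $S$ has zero coin for every robot and joint action. All overlap between non-neighbors lies outside $S$, where the scouts provide the coverage.

### B. The Fourth-Root Law

Define
$$\gamma(k,m)=\min\Big\{1,\ \max\big\{m^{-1/3},\,(k/m^2)^{1/4}\big\}\Big\}.$$

**Theorem 2 (Optimal Trade-off).** For all integers $k\ge0$ and $m\ge1$,
$$\frac{\gamma(k,m)}{400}\le\rho^\star(k,m)\le60\,\gamma(k,m).$$
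Algorithm 3 or Algorithm 4 attains the lower bound. The upper bound holds even for unit disks with arbitrarily close centers, and even if the bandwidth constraint is relaxed to $\mathbb E\sum_i|\mathcal N_i|\le nk$.

Thus, for $m^{2/3}\le k\le m^2$, doubling the guarantee takes sixteen times the bandwidth, up to the constants.

The exponent comes from four savings. A robot has $O(mD)$ conflicts with earlier robots, and lowering $D$ to $m/s$ saves one factor of $s$. The listener's shortlist, the speaker's shortlist, and the choice of speakers save three more. The losses from these four steps add rather than multiply, so together they cost only a factor $O(s)$ in coverage.

**Remark 3 (Other Fields of View).** The algorithms use disks only through the linear bound on exclusive pairs in Appendix I. Their guarantees therefore extend, with other constants, to any class with linear 2-shallow cell complexity. Pseudo-disks are an example [13].

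### C. Comparison to the State of the Art

The next result shows that each of three ingredients is needed: the modified greedy rule, the choice of neighbors, and the geometry.

**Proposition 2 (Limits of the Alternatives).** Let $k\ge1$.

1. For every $n>k$, there is a layout with unit disks and the same two moves for all robots on which RAG has ratio at most $4\sqrt{k/n}$ under every pose-based configuration of bandwidth $k$.
2. If each robot must listen to its $k$ nearest teammates, the best ratio of yielding policies is $\Theta(m^{-1/3})$.
3. If footprints may be arbitrary sets, the best ratio of yielding policies of bandwidth $k$ is $\Theta(m^{-1/3})$.

Part 1 adapts the independent-set obstruction of [4] to disks and randomized networks.

| Method | Neighbors per robot | Worst-case ratio | Rounds |
|---|---|---|---|
| SG [2] | up to $n-1$ | $1/2$ | $n$ |
| RAG [1] | $k$ | at most $4\sqrt{k/n}$ | $O(n)$ |
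| Algorithm 1 | $44m^2/\epsilon$ | at least $(1-\epsilon)/2$ | $O(m^2\epsilon^{-1}\log n)$ |
| Algorithm 2 | $22m^2/\epsilon$ on average | at least $(1-\epsilon)^2(1-1/e)$ | $\lceil m/\epsilon^2\rceil$ |
| Algorithm 3 or 4 | $k$ | $\Theta(\gamma(k,m))$ | $O(m^2\log n)$ |

## VI. Decision Time Analysis

Let $\tau_c$ be the time to transmit an action, and $\tau_f$ the time to evaluate one gain. As in [1], we count the coordination step only, and messages within a round travel in parallel.

**Theorem 3 (Decision Time).** Algorithms 1 and 3 terminate within $(44mD+1)(1+\log_2n)(\tau_c+m\tau_f)$ time. Algorithm 2 terminates within $\lceil m/\epsilon^2\rceil(\tau_c+m\tau_f)$ time.

*Proof.* In each slot or round, a robot evaluates at most $m$ gains and broadcasts at most one action. Proposition 1 bounds the number of slots. ∎

## VII. Summary and Concluding Remarks

For coverage with disks, the bandwidth needed for a constant ratio does not grow with the team. Among yielding policies it is $\Theta(m^2)$, and smaller bandwidths obey a fourth-root law.

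The results have three limitations.

1. The constants are not optimized. The bandwidth in Theorem 1 exceeds the 45-robot teams of [1], and we report no experiments.
2. Configuration uses the footprints of non-neighbors, and we do not charge for exchanging them.
3. The upper bound in Theorem 2 uses a team whose size is superpolynomial in $m$. It does not cover networks chosen after perception, or policies that react to tentative announcements, such as Algorithm 2.

The trade-off in the settings excluded by item 3 remains open.

## Appendix I

*Proof of Proposition 1.* Among $N$ disks, call a pair *exclusive* if some point lies in those two disks and no others. We first show that there are at most $4N$ exclusive pairs. We may assume $N\ge4$.

Map the disk with center $c$ and radius $r$ to $(c,|c|^2-r^2)\in\mathbb R^3$. The disk contains $x$ exactly when $(|c|^2-r^2)-2x\cdot c+|x|^2\le0$. So a plane strictly separates each exclusive pair from the other lifted points. Perturb the points into general position, preserving these separations, and let their convex hull have $v$ vertices.

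The vertices of a polytope that lie in an open halfspace induce a connected subgraph. Hence an exclusive pair of vertices is an edge, and there are at most $3v$ edges. A non-vertex lies in the convex hull of four vertices, and every halfspace containing it contains one of them. It therefore belongs to at most four exclusive pairs. The total is at most $3v+4(N-v)\le4N$.

Now take any $N$ actions. If $D<2$, none conflict. Otherwise, following [11], keep each independently with probability $1/q$, where $q=\lfloor D\rfloor$. A conflicting pair is kept and exclusive with probability at least $q^{-2}(1-1/q)^{q-2}\ge1/(eq^2)$. The expected number of exclusive pairs is at most $4N/q$. So at most $4eNq\le11ND$ pairs conflict.

Consequently, within any set of robots, a robot takes part in at most $22mD$ conflicting pairs on average. At least half of the robots take part in at most $B$. Remove these as a layer and repeat, obtaining at most $1+\log_2n$ layers. Properly color the conflict graph of each layer with at most $B+1$ colors. Schedule the layers in reverse order of removal, with one slot per color. The robots scheduled before $i$ were all present when $i$ was removed, which gives the bound $B$. ∎

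## Appendix II

Fix an optimal joint action $\{a_i^\star\}$ and define
$$P_i=(F_{a_i^\star}\cap S)\setminus\bigcup_{j<i}F_{a_j^\star},\qquad w_i=\mu(P_i),\qquad W=\sum_iw_i .$$
The sets $P_i$ are disjoint, and $W_0=\mathrm{OPT}-W$ is the mass that the optimum covers outside $S$. We use $1-e^{-y}\ge\min\{1,y\}/2$ for $y\ge0$.

Suppose that each robot independently, with probability $\theta$, selects a uniform action. A point of depth above $D$ is missed by these actions with probability at most $e^{-\theta D/m}$. So the expected mass covered outside $S$ is at least
$$(1-e^{-\theta D/m})\,W_0.\tag{2}$$

*a) Proof of Theorem 1 for Algorithm 1.* The bandwidth follows from Proposition 1. Let $Q_i=S\cap\bigcup_{j<i}F_{a_j}$ and $r_i(a)=\mu((F_a\cap S)\setminus Q_i)$. By the definition of conflict, (1) equals $r_i(a)$. The mass covered in $S$ is $G=\mu(Q_{n+1})=\sum_ir_i(a_i)$. For every robot,
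$$w_i\le\mu(P_i\cap Q_{n+1})+r_i(a_i^\star).\tag{3}$$
For a non-scout, $r_i(a_i^\star)\le r_i(a_i)$. Summing (3) over the non-scouts and taking expectations gives $(1-\epsilon)W\le2\,\mathbb EG$. By (2), the scouts add at least $(1-1/e)W_0$ outside $S$. ∎

*b) Proof of Theorem 1 for Algorithm 2.* By Proposition 1, the average neighborhood size is at most $22mD$. Let $\Psi_t=\int_S(1-e^{-h_t/T})\,d\mu$. On $S$, the increment $u=(h_t-h_{t-1})/T$ is at most $D/T\le\epsilon$, so $1-e^{-u}\ge(1-\epsilon)u$. Writing $a_{i,t}$ for the announcements,
$$
\begin{aligned}
\Psi_t-\Psi_{t-1}&\ge\frac{1-\epsilon}{T}\sum_i\int_{F_{a_{i,t}}\cap S}e^{-h_{t-1}/T}d\mu\\
&\ge\frac{1-\epsilon}{T}\sum_i\int_{P_i}e^{-h_{t-1}/T}d\mu\ \ge\ \frac{1-\epsilon}{T}(W-\Psi_{t-1}).
\end{aligned}
$$
Hence $\Psi_T\ge(1-e^{-(1-\epsilon)})W\ge(1-\epsilon)(1-1/e)W$.

The final selections are independent. So $x\in S$ is covered with probability at least
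$$1-e^{-(1-\epsilon)h_T(x)/T}\ge(1-\epsilon)(1-e^{-h_T(x)/T}).$$
The expected mass covered in $S$ is thus at least $(1-\epsilon)\Psi_T$. Adding (2) completes the proof. ∎

*c) Guarantee of Algorithm 3.* Let $g_1,g_2,g_3$ be the expected values of the three modes. By (2), $g_1\ge W_0/(2s)$.

The *history* of robot $i$ consists of the shortlists and speaker coins of the earlier robots. For a fixed map, it determines their Mode 3 actions, the values $\lambda(a)$ for $a\in\mathcal V_i$, and $H_i$.

Let $\Lambda_i=\sum_{a\in\mathcal V_i}\lambda(a)$. Any given action lies in a speaker's shortlist with probability at most $1/s^2$, so $\mathbb E\Lambda_i\le B/s^2$. Call $i$ *good* if $\Lambda_i\le2B/s^2$. This event is determined by the history and has probability at least $1/2$.

Redefine $Q_i$ as the part of $S$ covered in Mode 3 by earlier speakers with nonempty shortlists, and define $r_i$ and $G=\mu(Q_{n+1})$ accordingly. Then (1) equals $r_i(a)$ for $a\in K_i$, and (3) still holds. Order $\mathcal V_i\setminus H_i$ as $b_1,b_2,\dots$ by decreasing $r_i$.

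*Claim.* Conditionally on a history in which $i$ is good, each $b_j$ with $j\le s$ is shortlisted and selected in Mode 3 with probability at least $\beta=1/(2es)$.

To prove the claim, consider the event that $b_j$ is sampled and $b_1,\dots,b_{j-1}$ are not. It has probability at least $s^{-1}(1-1/s)^{s-1}\ge1/(es)$. Since $b_j\notin H_i$, we have $\lambda(b_j)\le\Lambda_i/s$. Given the event, the sum of $\lambda$ over the sample therefore has expectation at most
$$\lambda(b_j)+\frac{\Lambda_i}{s}\le\frac{4B}{s^3}=\frac{176m^2}{s^4}\le\frac k2.$$
By Markov's inequality, the shortlist survives with conditional probability at least $1/2$, and then $b_j$ is selected. This proves the claim.

Split the event that $i$ is good into three events, each determined by the history:

- $E_i^1$: $a_i^\star\in H_i$;
- $E_i^2$: $a_i^\star=b_j$ with $j\le s$;
- $E_i^3$: $a_i^\star=b_j$ with $j>s$.

Let $W_l=\sum_iw_i\Pr(E_i^l)$, so that $W_1+W_2+W_3\ge W/2$. Because $f(\mathcal A)\ge\sum_iw_i\mathbf 1[a_i=a_i^\star]$, we have $g_2\ge W_1/s$ and $g_3\ge\beta W_2$.

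Given a history in $E_i^3$, robot $i$ selects one of $b_1,\dots,b_s$ from its shortlist with probability at least $s\beta$. Independently, it is a speaker with probability $1/s$. Its expected contribution to $G$ is therefore at least $\beta r_i(a_i^\star)$. Multiply (3) by $\mathbf 1[E_i^3]$, sum over $i$, and take expectations:
$$W_3\le(1+1/\beta)\,\mathbb EG\le(1+2es)\,g_3 .$$
Thus $W_2+W_3\le(1+4es)g_3\le12s\,g_3$, and
$$\mathbb Ef(\mathcal A)\ge\frac13\Big(\frac{W_0}{2s}+\frac{W_1}{s}+\frac{W_2+W_3}{12s}\Big)\ge\frac{\mathrm{OPT}}{72s}.$$
For $k\le m^2$ we have $s\le5.4(m^2/k)^{1/4}$, so the ratio is at least $(k/m^2)^{1/4}/400$. For larger $k$, run the algorithm with bandwidth $m^2$. ∎

*d) Guarantee of Algorithm 4.* Since $s^3\ge m$, (2) shows that Mode 1 covers at least $W_0/(2s)$ in expectation.

In the other mode, let $\mathcal T_i$ be the set from which robot $i$ draws, and let $g$ be the expected value. Suppose that $x\in S$ lies in the footprints of $q\ge1$ actions of $\bigcup_i\mathcal T_i$. Then $q\le s^2$, so $x$ is covered with probability at least
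$$1-e^{-q/s}\ge\max\Big\{\frac1{2s},\frac{q}{2s^2}\Big\}.$$
The first term gives $g\ge\frac1{2s}\sum_{i:\,a_i^\star\in\mathcal T_i}w_i$. The second gives
$$g\ge\frac1{2s^2}\sum_i\sum_{a\in\mathcal T_i}\mu(F_a\cap S)\ge\frac1{2s}\sum_{i:\,a_i^\star\notin\mathcal T_i}w_i .$$
Hence $g\ge W/(4s)$, and the ratio is at least $1/(8s)\ge m^{-1/3}/16$. This argument holds for arbitrary footprints. Together with part c), it proves the lower bound in Theorem 2. ∎

## Appendix III

We prove the upper bound in Theorem 2. We may assume $\gamma=\gamma(k,m)\le1/2$. Let $s=\lfloor1/\gamma\rfloor\ge2$, so that $s^3\le m$ and $ks^4\le m^2$. Set
$$d=\lfloor m/s\rfloor\ge s^2,\qquad p=s/m,\qquad M=s^2m^{d-1}.$$

*a) Layout.* Assign distinct planar unit vectors $u_x$ to the *cells* $x\in[m]^d$, and fix any $\eta>0$. Let $F_x$ be the unit disk centered at $\eta u_x$. The point $z_x=(1+\eta)u_x$ lies in $F_x$ and in no other $F_y$.

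There is one robot for each axis-parallel line $\ell$ of $[m]^d$, so $n=dm^{d-1}$. Its $m$ actions have the footprints $F_x$, $x\in\ell$.

*b) Random map.* Draw the following:

- a uniform set $J\subseteq[d]$ of $s^2$ directions;
- independent uniform values $t_l\in[m]$ for $l\in J$;
- a set $Y\subseteq[m]^J$ containing each element independently with probability $p$.

A cell $x$ is a *prize* if $x_l=t_l$ for some $l\in J$. It is a *decoy* if it is not a prize and its projection $x_J$ lies in $Y$. Prizes and decoys are *targets*, and $\mu$ puts unit mass on $z_x$ for each target $x$. There are at most $M$ prizes, and the set $\Delta$ of decoys satisfies
$$\mathbb E|\Delta|\le pm^d=M/s.\tag{4}$$

A line is *active* if its direction lies in $J$ and it is contained in none of the hyperplanes $\{x_l=t_l\}$. It has exactly one prize, and no other active line passes through that prize. Hence, for every map drawn,
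$$\mathrm{OPT}\ge M(1-1/m)^{s^2-1}\ge M(1-s^2/m)\ge M/2.\tag{5}$$

A non-active line consists either entirely of targets or entirely of non-targets. Call it *full* in the first case. Each target lies on $d$ lines, and each full line has $m$ targets. So the expected number of full lines is at most
$$(d/m)(M+M/s)\le2M/s.\tag{6}$$

*c) Charging.* Fix a yielding policy with $\mathbb E\sum_\ell|\mathcal N_\ell|\le nk$. Call an active line a *winner* if it selects its prize and no full line selects that cell. Then
$$f(\mathcal A)\le|\Delta|+\#\text{full lines}+\#\text{winners}.\tag{7}$$
A winner's action is uncontested. By Definition 1, every decoy that it ranks above its prize is selected by one of its neighbors.

Restrict the ranking of each active line $\ell$ to its targets, and let $j$ be the rank of its prize. If $j\ge2$, put a charge $\varphi(\ell,x)=1/\lfloor j/2\rfloor$ on each decoy $x$ of rank $\lceil j/2\rceil,\dots,j-1$. These charges sum to one. All other charges are zero. Write $\Phi(x)=\sum_\ell\varphi(\ell,x)$.

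For $x\in\ell$, call $(\ell,x)$ *exposed* if $\ell$ has direction in $J$ and some neighbor of $\ell$ with direction in $J$ passes through $x$. Exposure depends only on the seed and $J$.

Let $Z$ be the set of decoys selected by lines with direction outside $J$. Any such line through a decoy consists entirely of decoys. So, in every outcome,
$$|Z|\le(d/m)|\Delta|\le|\Delta|/s.\tag{8}$$

Every charge of a winner falls on an exposed pair or on $Z$. Therefore
$$\#\text{winners}\le\#\{\text{active lines with }j=1\}+\sum_{(\ell,x)\text{ exposed}}\varphi(\ell,x)+\sum_{x\in Z}\Phi(x).\tag{9}$$

*d) A robot cannot recognize its prize.* In this step, condition on the seed and $J$. We use the standard bound
$$\mathbb E\frac1{1+\mathrm{Bin}(N,p)}\le\frac1{(N+1)p}.$$

First condition on a given line being active. Its set $U$ of targets determines its view, and hence its ranking. For $y\in U$, the probability that the target set is $U$ and the prize is $y$ equals $m^{-1}p^{|U|-1}(1-p)^{m-|U|}$. So, given $U$, the prize is uniform on $U$. Since $|U|-1\sim\mathrm{Bin}(m-1,p)$,
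$$\Pr(j=1\mid\ell\text{ active})=\mathbb E\frac1{|U|}\le\frac1s.\tag{10}$$

Next fix a cell $x$ and condition instead on $x\in\Delta$. This means that $x_J\in Y$ and $t_l\ne x_l$ for all $l\in J$. The $s^2$ lines through $x$ with directions in $J$ are then active. The charge from the line in direction $l$ depends only on $t_l$ and on the membership in $Y$ of the points that differ from $x_J$ exactly in coordinate $l$. These variables are disjoint for different $l$, so *the $s^2$ charges on $x$ are conditionally independent*.

Consider one of these lines. As above, given $U$, its prize is uniform on $U\setminus\{x\}$. Also $|U|-2\sim\mathrm{Bin}(m-2,p)$. If $x$ has rank $r$ in $U$, it is charged only when $r<j\le2r$, and the charge is then at most $2/(j-1)\le2/r$. Therefore
$$\mathbb E[\varphi(\ell,x)\mid x\in\Delta]\le\mathbb E\frac{2}{|U|-1}\le\frac{2}{(m-1)p}\le\frac3s.\tag{11}$$
Since the charges are independent and lie in $[0,1]$,
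$$\mathbb E[\Phi(x)\mid x\in\Delta]\le3s,\qquad\operatorname{Var}[\Phi(x)\mid x\in\Delta]\le3s.\tag{12}$$

*e) The three terms of (9).* There are $M$ lines with direction in $J$. By (10), the first term has expectation at most $M/s$.

For the second term, two distinct lines meet in at most one cell. So each link creates at most one exposed pair, and only if its two directions are distinct and both lie in $J$. The network is independent of $J$, so the expected number of exposed pairs is at most
$$nk\,(s^2/d)^2=Mks^2/d\le2Mks^3/m.$$
Given the seed and $J$, each pair has expected charge at most $p\cdot3/s=3/m$, by (11). The second term thus has expectation at most $6Mks^3/m^2\le6M/s$.

For the third term, $Z$ may depend arbitrarily on the map. Nevertheless, (8) gives
$$\sum_{x\in Z}\Phi(x)\le4|\Delta|+\sum_{x\in\Delta}(\Phi(x)-4s)_+ .$$
Apply $(y-s)_+\le y^2/(4s)$ to the deviation $y$ of $\Phi(x)$ from its conditional mean. By (12),
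$$\mathbb E[(\Phi(x)-4s)_+\mid x\in\Delta]\le3/4.$$
By (4), the third term has expectation at most $5M/s$.

*f) Conclusion.* Combining (4), (6), (7), and (9),
$$\mathbb Ef(\mathcal A)\le(1+2+1+6+5)M/s=15M/s.$$
Some fixed map satisfies this bound in expectation over the seed alone. By (5), the policy's ratio is at most $30/s\le60\gamma$. ∎

## Appendix IV

*a) Proof of Proposition 2, part 1.* Place robot $i$ at $\eta u_i$, where the $u_i$ are distinct unit vectors and $0<\eta<1$. Each robot can move east by $v=(3,0)$ or west by $-v$, and then sees a unit disk.

Let $h=\lceil\sqrt{n/k}\rceil$, and draw a uniform set $I$ of $h$ robots. Put mass $1$ at $v$, which every eastern disk contains. For each $i\in I$, put mass $1/h$ at $v+(1+\eta)u_i$ and mass $1$ at $-v+(1+\eta)u_i$. Only robot $i$ can cover these two points. Thus $\mathrm{OPT}\ge h$.

In RAG's first iteration, each robot in $I$ has best gain $1+1/h$, obtained by moving east. Every other robot has best gain $1$. So each robot in $I$ with no neighbor in $I$ commits to moving east. In expectation, at most $kh^2/n$ robots of $I$ have a neighbor in $I$. The total eastern mass is $2$. Hence, for some $I$, the ratio is at most $2/h+kh/n\le4\sqrt{k/n}$. ∎

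*b) Proof of part 2.* Algorithm 4 gives the lower bound. For the upper bound, place the robots of Appendix III at distinct points near the origin. Add $k$ companions next to each, so close that they are its $k$ nearest teammates. Give every companion one action, with the unit disk centered at the origin as its footprint. This disk contains no point $z_x$, so the companions cover and contest nothing. Appendix III now applies with bandwidth $0$. ∎

*c) Proof of part 3.* Algorithm 4 again gives the lower bound. For the upper bound, take the instance of Appendix III for bandwidth $1$, with $n$ lines. Replace each line $\ell$ by $k$ copies $(\ell,r)$, $r\in[k]$.

Create one point $(x,\sigma)$ for each cell $x$ and each function $\sigma$ from lines to $[k]$. For $x\in\ell$, give copy $(\ell,r)$ an action with footprint $\{(x,\sigma):\sigma(\ell)=r\}$. Draw $\sigma$ uniformly, and put unit mass on $(x,\sigma)$ for each target $x$.

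Only the copies $(\ell,\sigma(\ell))$ can cover or contest anything. They form the original instance, with $\sigma$ appended to the seed. There are at most $nk^2$ links, and each joins two of these copies with probability at most $1/k^2$. So the expected number of links among them is at most $n$. Appendix III bounds the ratio by $60\gamma(1,m)=60m^{-1/3}$. ∎
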